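# The Integrality Gap of the Parsimonious Loss of Heterozygosity Problem with Polymatroid Costs

Claude

*Autonomous unpublished manuscript*

**Abstract**—The *Parsimonious Loss of Heterozygosity Problem* (PLOHP) asks for a cheapest way to group sites showing evidence of a deletion. It is a clique partition problem on *LOH graphs*, a class that contains the interval graphs. Catanzaro, Labbé and Halldórsson proved it $\mathcal{NP}$-hard for polymatroid costs and gave a set partitioning formulation. In this article we determine the worst-case integrality gap of that formulation: over all LOH graphs with $\nu$ vertices and all polymatroid costs, it is $(\log\log\nu)^{1/2+o(1)}$. The upper bound comes from a deterministic algorithm that runs in polynomial time given the pointed intervals and a value oracle for the costs. It improves on the logarithmic guarantee available from submodular cost allocation. The lower bound holds for a weighted sum of two binary matroid rank functions. On interval graphs the gap is $O((\log\log\log\nu)^2)$, so the relaxation is strictly weaker on LOH graphs.

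**Index Terms**—clique partitioning, polymatroid rank functions, integrality gap, approximation algorithms, max point-tolerance graphs, loss of heterozygosity.

## 1 Introduction

A child who carries a deletion may appear homozygous at a site where the parental genotypes require heterozygosity. One such *Loss of Heterozygosity* (LOH) may be a genotyping error, whereas many compatible ones point to a shared deletion. Halldórsson *et al.* [2] proposed to explain these observations parsimoniously. Catanzaro, Labbé and Halldórsson [1] allowed general costs, cast the problem as clique partitioning in LOH graphs, and gave an integer program whose relaxation was almost always tight in their experiments.

The hardness proof in [1] concerns polymatroid costs, for which adding a site to a deletion becomes no more expensive as the deletion collects more sites. That proof uses only interval graphs, through a result of Gijswijt, Jost and Queyranne [3]. It leaves a natural question that does not seem to have been asked. How far can the relaxation be from the optimum under polymatroid costs, and do the LOH graphs that are not interval graphs make any difference?

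Earlier work gives partial information. LOH graphs are also known as max point-tolerance graphs, and with unit costs their gap is at most 2 [4], [5]. For polymatroid costs, the best bound we know of is $1+\ln\nu$, from submodular cost allocation [6], [7]. On interval graphs the problem is the *submodular cover over time* problem, for which Bosman and Olver [8] proved a bound of $O(\log\log\nu)$. Their method was extended to submodular facility location [9], where a matching lower bound is now known [10].

In this article we show that the worst-case gap on LOH graphs with polymatroid costs lies between

$$\Omega\left(\sqrt{\frac{\log\log\nu}{\log\log\log\nu}}\right)\quad\text{and}\quad O\left(\sqrt{\log\log\nu}\,(\log\log\log\nu)^2\right).$$

Section 3 proves the upper bound and Section 4 the lower bound. We borrow from [8] the ideas of cutting intervals at dyadic points and of merging and truncating fractional vectors along a tree. The clusters of Section 3 are the recursive tree decomposition of van Emde Boas [11]. The crossing cells of Section 4 are in the spirit of the $\varepsilon$-net lower bounds of Pach and Tardos [12].

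## 2 Notation and problem formulation

Each site with evidence of a LOH is a vertex $v$ with a *pointed interval* $([l_v,r_v],x_v)$, where $l_v\le x_v\le r_v$. Two vertices of the *LOH graph* $G$ are adjacent when each interval contains the point of the other. Let $V$ be the vertex set and $\nu=|V|$. Every family of pointed intervals arises from genotype data, by using one trio per vertex.

A *window* $[y,z]$ *fits* $v$ if $l_v\le y\le x_v\le z\le r_v$. The vertices that a window fits form a clique. Conversely, $[\min_{v\in C}x_v,\max_{v\in C}x_v]$ fits every vertex of a clique $C$.

Throughout, $f:2^V\to\mathbb R_{\ge0}$ is a *polymatroid rank function*, i.e., it is non-decreasing and submodular with $f(\emptyset)=0$. Algorithms access $f$ through an oracle returning rational values.

**Problem.** The PLOHP with polymatroid costs. *Given the pointed intervals and $f$, partition $V$ into cliques of minimum total cost.*

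Denote the optimum by OPT and the set of cliques by $\mathcal C(G)$. The following is the relaxation of the first formulation in [1].

**Formulation 1.**

$$\mathrm{LP}=\min\Big\{\sum_{C\in\mathcal C(G)}f(C)y_C\ :\ \sum_{C\ni v}y_C=1\ \ \forall v\in V,\quad y\ge0\Big\}.$$

Separating the dual amounts to one submodular minimization for each of $O(\nu^2)$ windows. Hence an optimal $y$ of polynomial support can be found in polynomial time [13].

### 2.1 Allocations

For $z\in\mathbb R^V_{\ge0}$, the *Lovász extension* is $\hat f(z)=\int_0^\infty f(\{v:z_v>\theta\})\,d\theta$. It is non-decreasing, positively homogeneous and subadditive [14]. Writing $z\wedge\varepsilon$ for the coordinatewise minimum, the definition gives

$$\hat f(z)=\hat f(z\wedge\varepsilon)+\hat f((z-\varepsilon)^+).\tag{1}$$

An *allocation* $\mu$ gives each vertex $v$ of some subset of $V$ a probability distribution $\mu_v$ on a finite set of labels. For a label or set of labels $A$, let $\mu(A)$ be the vector $(\mu_v(A))_v$. The *cost* of $\mu$ is $c(\mu)=\sum_d\hat f(\mu(d))$, summed over all labels. An *assignment* is an allocation in which every $\mu_v$ is concentrated on one label.

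Dropping vertices or merging labels does not increase the cost. Conditioning every $\mu_v$ on an event of probability at least $p$ multiplies the cost by at most $1/p$.

**Proposition 1.** *Fix $\varepsilon>0$ and put $g(z)=\hat f(z\wedge\varepsilon)$. For $z_1,\dots,z_k\ge0$, let $\Delta=\sum_jg(z_j)-g(\sum_jz_j)$.*

*(a) If $\sum_j(z_j\wedge\varepsilon)\ge2\varepsilon$ on a set $X$, then $\Delta\ge\varepsilon f(X)$. In particular, $\Delta\ge0$.*

*(b) If $z_j\ge\varepsilon$ on a set $X_j$ for every $j$, then $\Delta\ge\varepsilon\big(\sum_jf(X_j)-f(\bigcup_jX_j)\big)$.*

*Proof:* Put $y=\sum_j(z_j\wedge\varepsilon)$, so that $y\wedge\varepsilon=(\sum_jz_j)\wedge\varepsilon$. By subadditivity and (1), $\Delta\ge\hat f((y-\varepsilon)^+)$. This proves (a).

For (b), let $X=\bigcup_jX_j$ and write $f_Y(A)=f(A\cup Y)-f(Y)$. Each $f_Y$ is a polymatroid rank function, and $f_X\le f_{X_j}$. If $z\ge\varepsilon$ on $Y$, then $g(z)=\varepsilon f(Y)+\hat f_Y(z\wedge\varepsilon)$. Therefore

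$$g\Big(\sum_jz_j\Big)-\varepsilon f(X)\le\sum_j\hat f_X(z_j\wedge\varepsilon)\le\sum_j\big(g(z_j)-\varepsilon f(X_j)\big).\qquad\square$$

## 3 A rounding algorithm for the PLOHP

In this section we first round allocations to the nodes of a tree, then allocations to pairs of nodes, and finally Formulation 1.

Only the order of the coordinates matters, so assume that they lie in $\{1,\dots,3\nu\}$. Let $S\ge4$ be the least power of 4 with $2^{2^S-1}\ge3\nu$, and put

$$\sigma=\log_2S,\qquad\ell=\sqrt S,\qquad\gamma=2(2\sigma+3)^2.$$

Then $S=O(\log\log\nu)$. Let $\mathcal T$ be the complete binary tree with levels $0,\dots,2^S-1$ whose leaves, at level 0, are the positions $1,2,\dots$ in order. Only ancestors of the first $3\nu$ leaves are ever needed. Write $t\preceq t'$ if $t$ is a descendant of $t'$, equality included. A *vertical path* is a subpath of a leaf-to-root path.

### 3.1 Rounding on the tree

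For $0\le s\le S$, an *$s$-cluster* is a maximal connected set of nodes on which $\lfloor\text{level}/2^s\rfloor$ is constant. The 0-clusters are the nodes and the only $S$-cluster is $\mathcal T$. For $s\ge1$, an $s$-cluster consists of one upper and several lower $(s-1)$-clusters, and a vertical path meets at most two of them. The *root* of a cluster is its highest node. An *entry* of a cluster is a node outside it whose parent is inside it.

For an allocation $\mu$ to nodes and a value of $\varepsilon$, define the *potentials*

$$\Phi_s=\sum_{K\text{ an }s\text{-cluster}}g(\mu(K)).$$

By Proposition 1, $c(\mu)\ge\Phi_0\ge\dots\ge\Phi_S\ge0$.

**Proposition 2.** *Let $s\le s'$. Each of the following quantities is at most $(\Phi_s-\Phi_{s'})/\varepsilon$.*

*(i) $\sum_Qf(X_Q)$, summed over the $s'$-clusters $Q$, provided every $v\in X_Q$ satisfies $\sum_{K\subseteq Q}\min(\mu_v(K),\varepsilon)\ge2\varepsilon$. Here $K$ ranges over $s$-clusters.*

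*(ii) $\sum_Q\big[\sum_{K\subseteq Q}f(Y_K)-f(\bigcup_{K\subseteq Q}Y_K)\big]$, with the same ranges, provided $\mu_v(K)\ge\varepsilon$ for all $v\in Y_K$.*

*(iii) $\sum_K\big[\sum_ef(Z_e)-f(\bigcup_eZ_e)\big]$, where $K$ ranges over $s$-clusters and $e$ over the entries of $K$ in the $s'$-cluster $Q\supseteq K$, provided $\mu_v(\{t\in Q:t\preceq e\})\ge\varepsilon$ for all $v\in Z_e$.*

*Proof:* For (i) and (ii), apply Proposition 1 in each $Q$ and add.

For (iii), fix $Q$ and put $z(e)=\mu(\{t\in Q:t\preceq e\})$. Then $z(\text{root}(K))=\mu(K)+\sum_ez(e)$. Apply Proposition 1(b), using the empty set for the summand $\mu(K)$. It shows that $\varepsilon$ times the bracket of $K$ is at most

$$g(\mu(K))+\sum_eg(z(e))-g(z(\text{root}(K))).$$

Every root of an $s$-cluster in $Q$, except the root of $Q$, is an entry of exactly one $s$-cluster in $Q$. The sum over $K\subseteq Q$ thus telescopes to $\sum_Kg(\mu(K))-g(\mu(Q))$. $\square$

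**Proposition 3.** *Every allocation $\mu$ to nodes of $\mathcal T$ can be turned into an assignment $v\mapsto t_v$ of cost at most $\gamma\,c(\mu)$ with two properties: $\mu_v(\{t:t\preceq t_v\})>1/2$, and $t_v$ is a descendant of the lowest common ancestor of the support of $\mu_v$.*

*Proof:* We first move each distribution onto a vertical path. Put $M(t)=\mu(\{t':t'\preceq t\})$ and

$$o(t)=\Big(\mu(t)+\sum_{t'\text{ child of }t}\big(M(t')\wedge\tfrac12\big)-\tfrac12\Big)^+.$$

Then

$$o(t)+\big(M(t)\wedge\tfrac12\big)=\mu(t)+\sum_{t'\text{ child of }t}\big(M(t')\wedge\tfrac12\big).$$

Summing over $t$ gives $\sum_to_v(t)=1/2$. Applying (1) and subadditivity before summing gives $\sum_t\hat f(o(t))\le c(\mu)$. So $\lambda=2o$ is an allocation of cost at most $2c(\mu)$.

The nodes with the two required properties form a vertical path, which contains the support of $\lambda_v$. It therefore suffices to assign $v$ to a node between two nodes of that support.

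Take $\varepsilon=1/(2\sigma+3)$ and the potentials of $\lambda$. For a vertex $v$, define $K_S\supset\dots\supset K_0$ by letting $K_S=\mathcal T$ and letting $K_{s-1}$ be an $(s-1)$-cluster of largest $\lambda_v$-mass in $K_s$. If $\lambda_v(K_0)\ge\varepsilon$, assign $v$ to the node $K_0$. These vertices cost at most $\Phi_0/\varepsilon$.

Otherwise, give each $s\in\{1,\dots,S\}$ the weight $\lambda_v(K_s\setminus K_{s-1})$. The total weight exceeds $2\varepsilon(\sigma+1)$. Halve $\{1,\dots,S\}$ repeatedly, always keeping the heavier half. Either the final singleton or one of the $\sigma$ discarded halves has weight at least $2\varepsilon$. So at least one of the following cases applies, and we choose one.

*Case A: a single $s$ has weight at least $2\varepsilon$.* Then the upper and one lower $(s-1)$-cluster of $K_s$ each have mass at least $2\varepsilon$. Assign $v$ to the root of that lower cluster. For fixed $s$, adding the bounds of Proposition 2(i) and (ii) shows that the cost is at most $2(\Phi_{s-1}-\Phi_s)/\varepsilon$.

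*Case B: both halves of a dyadic interval $(s-d,s+d]$ have weight at least $2\varepsilon$.* We claim that

$$\sum_K\min(\lambda_v(K),\varepsilon)\ge2\varepsilon,$$

where $K$ ranges over the $(s-d)$-clusters of $K_s$. This is clear if no $K$ has mass above $\varepsilon$. If some $K$ does, then $K_s\setminus K$ also has mass at least $\varepsilon$. For $K=K_{s-d}$ this follows from the weight of $(s-d,s]$. Any other $K$ was passed over in favor of a disjoint cluster of at least the same mass. The claim follows.

If $\lambda_v$ has mass above $K_s$, assign $v$ to the root of $K_s$. If not, all its mass in $K_{s+d}\setminus K_s$ lies under one entry of $K_s$, and we assign $v$ to that entry. For fixed $s$ and $d$, Proposition 2(i) bounds the cost of the first kind by $(\Phi_{s-d}-\Phi_s)/\varepsilon$. Parts (i) and (iii) bound the second kind by $(\Phi_{s-d}-\Phi_{s+d})/\varepsilon$.

The dyadic intervals of any one length partition $\{1,\dots,S\}$, and there are $\sigma+1$ lengths. The total cost is thus at most $(2\sigma+3)\Phi_0/\varepsilon\le\gamma\,c(\mu)$. $\square$

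### 3.2 Rounding pairs of nodes

Suppose now that every vertex $v$ has a *pivot* node $w_v$, and that $\mu_v$ is supported on pairs $(a,u)$ with $a\preceq w_v\preceq u$. Let $\alpha$ and $\beta$ be the marginal allocations of $a$ and $u$. Each costs at most $c(\mu)$.

Call $t$ a *bottom* for $v$ if $a\preceq t\preceq w_v$ for some $a$ in the support of $\alpha_v$. Call $t'$ a *top* for $v$ if $w_v\preceq t'\preceq u$ for some $u$ in the support of $\beta_v$.

**Proposition 4.** *There is an assignment of cost $O(\gamma\sqrt S)\,c(\mu)$ that gives every vertex a pair consisting of a bottom and a top for it.*

*Proof:* We use the following *separator argument*. Let $\pi$ be a partial map from pairs to nodes. Consider vertices $v$ that each have a top $t'_v$ with $\mu_v(\pi^{-1}(t'_v))\ge1/4$. For each node $t'$, take the vertices with $t'_v=t'$, condition on $\pi^{-1}(t')$, and apply Proposition 3 to the marginal of $a$. This supplies their bottoms. The sets $\pi^{-1}(t')$ are disjoint, so the total cost is at most $4\gamma\,c(\mu)$. The same argument, with the marginal of $u$, applies when $\pi$ supplies bottoms.

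For each multiple $m$ of $\ell$ we use two maps. The first sends $(a,u)$ to the root of the $m$-cluster of $u$. The second sends it to the entry of that cluster that is an ancestor of $a$, if there is one. All vertices handled by these maps cost $O(\gamma S/\ell)\,c(\mu)$.

Apply Proposition 3 to $\alpha$, obtaining bottoms $b_v$ at cost at most $\gamma\,c(\mu)$. For a vertex $v$, let $m\ge0$ be the least multiple of $\ell$ such that the $m$-cluster $Q$ of $w_v$ has $\beta_v(Q)\ge3/4$. If $m=0$, the root map supplies the top $w_v$.

Assume $m>0$. Call the $(m-\ell)$-clusters *slots*, and let $Q_0$ be the slot of $w_v$. Since $\beta_v(Q_0)<1$, the root of $Q_0$ is a top for $v$. Use the first of the following cases that applies.

*Case 1: some slot has $\beta_v$-mass at least $1/4$.* If this slot is $Q_0$, the root map for $m-\ell$ supplies a top. Otherwise the slot lies above $w_v$, and the entry map for $m-\ell$ supplies a top.

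*Case 2: $b_v\notin Q$.* The entry $e$ of $Q$ with $b_v\preceq e$ is a bottom. The event $a\preceq e$ has probability above $1/2$, and the event $u\in Q$ has probability at least $3/4$. So the entry map for $m$ supplies $e$ with probability at least $1/4$.

*Case 3: $b_v\in Q_0$.* Use the pair formed by $b_v$ and the root of $Q_0$. It is determined by $b_v$ and $m$, so these vertices cost at most $(S/\ell)\gamma\,c(\mu)$.

*Case 4: $b_v\in Q\setminus Q_0$.* Let $K$ be the smallest cluster containing $w_v$ and all of the support of $\beta_v$ in $Q$. It is an $s$-cluster with $m-\ell<s\le m$. By minimality, $w_v$ lies in a lower $(s-1)$-cluster of $K$, whose root is a top. We use this top. As the bottom, we use

- the root of the slot of $b_v$, if $b_v\in K$;
- the entry of $K$ that is an ancestor of $b_v$, if $b_v\notin K$.

Either node lies between $b_v$ and $w_v$, so it is a bottom. Together with $K$, it determines the top.

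It remains to bound the cost of Case 4. Let $\Psi$ denote the potentials of $\beta$ with $\varepsilon=1/4$. Let $\Phi$ denote those of the assignment $v\mapsto b_v$ with $\varepsilon=1$. Fix $s$, which determines $m$, and let $X_K$ be the set of vertices of Case 4 with cluster $K$.

Such a vertex has $\beta_v(K)\ge3/4$, while every slot has mass below $1/4$. Hence Proposition 2(i) gives

$$\sum_Kf(X_K)\le4(\Psi_{m-\ell}-\Psi_m).$$

By Proposition 2(ii), the vertices with $b_v\in K$ cost at most $\sum_Kf(X_K)+\Phi_{m-\ell}-\Phi_s$. By Proposition 2(iii), the others cost at most $\sum_Kf(X_K)+\Phi_s-\Phi_m$. Each $m$ corresponds to $\ell$ values of $s$. Summing over $s$, Case 4 costs at most

$$\ell\,(8\Psi_0+\Phi_0)\le\ell\,(8+\gamma)\,c(\mu).$$

The total is $O(\gamma(S/\ell+\ell))\,c(\mu)$, and $\ell=\sqrt S$. $\square$

### 3.3 From pairs to cliques

Let $I(t)$ be the interval of leaves under $t$. The *marks* of $t$ are the two ends of $I(t)$ and, if $t$ is not a leaf, the last leaf of its left child. We use the following fact.

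(M) *If $t$ is a descendant of the lowest common ancestor of the leaves $y\le z$, and $I(t)$ meets $[y,z]$, then a mark of $t$ lies in $[y,z]$.*

Indeed, if $y<z$ and $t$ is the common ancestor itself, the third mark works. In all other cases an end of $I(t)$ works.

**Proposition 5.** *For every LOH graph and polymatroid cost, a partition into cliques of cost $O(\sqrt{\log\log\nu}\,(\log\log\log\nu)^2)\cdot\mathrm{LP}$ can be computed in deterministic polynomial time from the pointed intervals and the oracle.*

*Proof:* Solve Formulation 1 and replace every clique by a window that fits it. This gives an allocation to fitting windows of cost at most LP.

Cut each window $[a,z]$ with $a<z$ between the two children of the lowest common ancestor of $a$ and $z$. The left piece is $[a,\max I(u)]$, where $u$ is the left child. Regard a window $[a,a]$ as a left piece with $u=a$. Send the mass of each vertex $v$ to the piece containing $x_v$. That piece fits $v$, and the cost at most doubles.

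Every vertex has mass at least $1/2$ on left pieces or on right pieces. By symmetry we treat only the first group, and we condition on left pieces. Label these pieces by the pairs $(a,u)$. Then divide the vertices once more, conditioning on whichever of the following events has probability at least $1/2$.

If the event is $\min I(u)\ge l_v$, apply Proposition 3 to the marginal of $u$. The resulting node $t$ lies between two nodes of the support, so $x_v\in I(t)\subseteq[l_v,r_v]$. The window $I(t)$ fits $v$.

If the event is $\min I(u)<l_v$, let $w_v$ be the lowest common ancestor of $l_v$ and $x_v$. Then $a\preceq w_v\preceq u$ on the support, so Proposition 4 gives a pair $(t,t')$. By (M), some mark of $t$ lies in $[l_v,x_v]$. Also $\max I(t')\in[x_v,r_v]$. So the vertices assigned to $(t,t')$ split into at most three cliques.

The total cost is $O(\gamma\sqrt S)\cdot\mathrm{LP}$. Every step after solving the relaxation is an explicit computation on polynomially many labels. $\square$

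For comparison we record what Proposition 3 alone gives.

**Proposition 6.** *On interval graphs with polymatroid costs, $\mathrm{OPT}=O((\log\log\log\nu)^2)\cdot\mathrm{LP}$.*

*Proof:* Take an interval representation and send each clique to a point common to its intervals. Apply Proposition 3 to this allocation. By (M), the vertices assigned to a node split into three cliques. Hence $\mathrm{OPT}\le3\gamma\,\mathrm{LP}$. $\square$

## 4 A lower bound for the PLOHP

In this section we construct instances with gap at least $k/12$ and $\log\log\nu=O(k^2\log k)$. The vertices come in groups, spread over $k$ stages, and carry vectors over $\mathrm{GF}(2)$. In the cliques of the fractional solution, all $k$ stages span nearly the same space. In an integral solution, most groups either meet many cliques or contribute a dimension of their own.

### 4.1 The instances

Fix $k\ge2$ and put

$$L=k+2,\qquad N=kL,\qquad B=4k^2N.$$

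A *digit* is an element of $\{0,\dots,B-1\}$. Let $W$ be the set of words of at most $N$ digits, in lexicographic order, with every word preceding its extensions. Number the words in this order by $\mathrm{num}(w)\in\{1,\dots,|W|\}$. For a word $u$, write $u_{\le s}$ for its prefix of length $s$ and $u_{<m}$ for $u_{\le m-1}$.

*Addresses and cells.* An *address* is a pair $p=(a,u)$, where $a$ maps $W$ to digits and $u$ is a word of length $N$. For an *index* $m\in\{1,\dots,N\}$, the digits $a(u_{<m})$ and $u_m$ form the *$m$-th pair* of $p$.

Stage $j\in\{1,\dots,k\}$ *owns* the indices $(j-1)L<m\le jL$. Every other index $m$ has one *$j$-free* digit:

$$a(u_{<m})\ \text{ if }m\le(j-1)L,\qquad u_m\ \text{ if }m>jL.$$

Erasing the $j$-free digits of an address leaves its *$j$-cell*. The cell retains $u_{\le jL}$, so it determines which values of $a$ were erased. Put $\Gamma=\{0,\dots,B-1\}^{N-L}$. The addresses of a $j$-cell $Q$ are the addresses $Q[q]$, $q\in\Gamma$, obtained by filling in the erased digits.

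*Tokens and groups.* A *token* is a triple $(\tau,p,\rho)$, where $\tau\in\{1,\dots,4k\}$, $p$ is an address, and $\rho=(\rho_1,\dots,\rho_k)$ with every $\rho_j\in\Gamma^{4k-1}$. We say that it *sits at* $(\tau,p)$. Let $n$ be the number of tokens and $D$ the number sitting at each $(\tau,p)$.

A *group* $E$ of stage $j$ consists of a $j$-cell $Q$, a tuple $(q_1,\dots,q_{4k})\in\Gamma^{4k}$, and values $\rho_i$ for all $i\ne j$. Its $4k$ *members* are the tokens

$$(\tau,Q[q_\tau],\rho),\qquad\text{with }\rho_j=(q_1,\dots,q_{\tau-1},q_{\tau+1},\dots,q_{4k}).$$

Every token $\theta$ belongs to exactly one group $E_j(\theta)$ of each stage $j$. So there are $n/4$ groups.

*Vectors.* Let $E$ have stage $j$ and let $j$ own $m$. The *tag* $\langle E,m\rangle$ records $m$ and all the data of $E$ except the two digits of the $m$-th pair in its cell. We work in the vector space over $\mathrm{GF}(2)$ that has the tags as a basis. For a set $A$ of $2k$ members of $E$, define

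$$e(E)=\sum_{m\text{ owned by }j}\langle E,m\rangle,\qquad\mathbf v(E,A)=e(E)+\sum_{\theta\in A}\ \sum_{i\ne j}e(E_i(\theta)).$$

*Pointed intervals.* Identify a map $a$ with the integer $\sum_wa(w)B^{\mathrm{num}(w)-1}$. The maps that agree with $a$ on all words $w'\ge w$ form an interval of integers $J(a,w)$. Put

$$R(a,w)=\max J(a,w)+\frac{\mathrm{num}(w)}{|W|+1}.$$

The intervals $J(a,w)$ grow with $w$, so $R(a,w)$ is strictly increasing in $w$.

The vertices are the triples $(E,A,s)$, where $E$ is a group of some stage $j$, $A$ is a set of $2k$ of its members, and $(j-1)L<s<jL$. Thus $s$ takes $k+1$ values. Let $(a,u)$ be any address in the cell of $E$, and let $\hat u$ be the last word with prefix $u_{\le jL}$. The pointed interval of the vertex is given by

$$l=\min J(a,u_{\le(j-1)L}),\qquad x=R(a,u_{\le s}),\qquad r=R(a,\hat u).$$

The erased values of $a$ belong to words preceding $u_{\le(j-1)L}$. So these numbers do not depend on the address chosen. For every address $(a,u)$ of the cell,

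$$l\le a\le x\le R(a,u)\le r.\tag{2}$$

*Costs.* A set $C$ of vertices *meets* a group $E$ if it contains a vertex $(E,A,s)$. Define

$$f(C)=\operatorname{rank}\{\mathbf v(E,A):(E,A,s)\in C\}+\frac1k\,\big|\{E:C\text{ meets }E\}\big|.$$

This is a weighted sum of two binary matroid rank functions, hence a polymatroid rank function.

### 4.2 The fractional and integral optima

**Proposition 7.** $\mathrm{LP}\le3n/(2k)$.

*Proof:* Let $C_{\tau,p}$ be the set of vertices $(E,A,s)$ such that $A$ contains a token sitting at $(\tau,p)$. For $p=(a,u)$, the window $[a,R(a,u)]$ fits all of them by (2), so $C_{\tau,p}$ is a clique. Every vertex lies in exactly $2k$ of these $n/D$ cliques. Give each of them weight $1/(2k)$. It suffices to show that $f(C_{\tau,p})\le3D$.

The clique meets $kD$ groups, so the second term of $f$ equals $D$. If $E$ has stage $j$ and $\theta\in A$ sits at $(\tau,p)$, then

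$$\mathbf v(E,A)=\sum_{i=1}^ke(E_i(\theta))+\sum_{\theta'\in A\setminus\{\theta\}}\ \sum_{i\ne j}e(E_i(\theta')).\tag{3}$$

The first sum takes at most $D$ values. We show that the second sums involve at most $D$ tags altogether.

Fix a stage $j$ and an index $m$ owned by a stage $i\ne j$. Consider the stage-$j$ groups of the tokens sitting at $(\tau,p)$, and let $P$ be the set of their other members. Then $|P|=(4k-1)D$.

Take $\theta'=(\tau',p',\rho')\in P$. Change the $j$-free digit of index $m$ in $p'$, keeping $\tau'$ and $\rho'$. In the stage-$j$ group this changes only $q_{\tau'}$. The $\tau$-th member of the new group therefore still sits at $(\tau,p)$, and the new token is in $P$.

The change does not affect the $i$-free digits of $p'$, and it alters the $i$-cell only in its $m$-th pair. Hence the tag $\langle E_i(\theta'),m\rangle$ is unchanged. Each such tag thus arises from at least $B$ tokens of $P$.

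Summing over $j$ and $m$, the second sums in (3) involve at most $kN(4k-1)D/B\le D$ tags. The rank is therefore at most $2D$. $\square$

**Proposition 8.** $\mathrm{OPT}\ge n/8$.

*Proof:* Fix a partition into cliques.

*Step 1: an address for each clique.* For a clique $C$ of the partition, let $y$ and $z$ be the least and greatest points $x$ of its vertices. Put $a^*=\lfloor y\rfloor$. Let $w^*$ be the last word with $R(a^*,w^*)\le z$. It exists because $y$ has the form $R(a^*,w)$. Pad $w^*$ with zeros to a word $u^*$ of length $N$.

Suppose that $C$ contains $(E,A,s)$ and $(E,A,s')$ with $s<s'$, and put $m=s+1$. We claim that every address $(a,u)$ in the cell of $E$ satisfies

$$u^*_{\le m}=u_{\le m},\qquad a^*(w)=a(w)\ \text{ for all }w\ge u_{<m}.\tag{4}$$

Indeed, $l\le y\le R(a,u_{\le s})$ gives $a^*\in J(a,u_{\le s})$, which is the second assertion. It follows that $R(a^*,w)=R(a,w)$ for all $w\ge u_{\le s}$. Since $R(a,u_{\le s'})\le z\le R(a,\hat u)$, we get $u_{\le s'}\le w^*\le\hat u$. So $w^*$ has the prefix $u_{\le s'}$, which proves the first assertion.

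*Step 2: selecting vectors.* The *guards* of stage $j$ are the $j$-free digits of indices $(j-1)L$ and $jL+1$, whenever these indices lie in $\{1,\dots,N\}$. Each guard occupies the same place in all addresses of a $j$-cell. Call a group *regular* if its members have pairwise distinct values in each guard. The fraction of groups that are not regular is at most

$$2\binom{4k}{2}\Big/B<\frac4N\le\frac12.$$

So there are at least $n/8$ regular groups. A group met by more than $k$ cliques contributes more than 1 to the total cost through the second term of $f$.

Let $E$ be a regular group of stage $j$ met by at most $k$ cliques. Call a member of $E$ *close* to a clique if one of its guards agrees with the digit of that clique's address $(a^*,u^*)$ in the same place. By regularity, at most two members are close to any one clique. So there is a set $A$ of $2k$ members, none of which is close to any clique meeting $E$.

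Two of the $k+1$ vertices $(E,A,s)$ lie in the same clique $C$. We say that $E$ *selects* $\mathbf v(E,A)$ in $C$. Step 1 gives an index $m$ satisfying (4) and

$$(j-1)L+2\le m\le jL-1.\tag{5}$$

It remains to show that the vectors selected in a given clique are linearly independent. Then every regular group contributes at least 1.

*Step 3: independence.* Define the *score* of a group as the number of digits of its cell that agree with the address $(a^*,u^*)$ of $C$. Keep $E$, $j$ and $m$ as above, and let $(a,u)$ be an address in the cell of $E$. The tag $\langle E,m\rangle$ has coefficient 1 in $\mathbf v(E,A)$. Suppose that it also occurs in the vector $\mathbf v(E',A')$ selected in $C$ by another group $E'$, of stage $j'$.

Assume first that $j'\ne j$. Then $\langle E_j(\theta),m\rangle=\langle E,m\rangle$ for some $\theta\in A'$. Let $(a',u')$ be the address of $\theta$. By (4),

$$u'_{<m}=u_{<m}=u^*_{<m},\qquad a'(w)=a^*(w)\ \text{ for all }w>u_{<m}.$$

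If $j'<j$, then $j'L+1<m$ by (5), so the guard $u'_{j'L+1}$ agrees with $u^*$. If $j'>j$, then by (5) the word $u'_{<(j'-1)L}$ properly extends $u_{<m}$, so the guard at that word agrees with $a^*$. In both cases $\theta$ is close to $C$, contrary to the choice of $A'$.

Hence $j'=j$ and $\langle E',m\rangle=\langle E,m\rangle$. The two groups then differ only in the $m$-th pair of their cells. By (4), $E$ agrees with $(a^*,u^*)$ in both digits of that pair. So $E'$ has a strictly smaller score than $E$.

In any nonempty set of groups selecting in $C$, take one of least score. Its tag occurs in its own selected vector and in no other vector of the set. The sum of these vectors is therefore nonzero, which proves independence. $\square$

**Proposition 9.** *The supremum of $\mathrm{OPT}/\mathrm{LP}$ over LOH graphs with $\nu$ vertices and nonzero polymatroid costs is $\Omega(\sqrt{\log\log\nu/\log\log\log\nu})$. Consequently, it equals $(\log\log\nu)^{1/2+o(1)}$.*

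*Proof:* By Propositions 7 and 8, the instance above has $\mathrm{OPT}/\mathrm{LP}\ge k/12$. Its number of vertices is

$$\nu_k=\frac n4\binom{4k}{2k}(k+1),\qquad\text{where }n=4kB^{|W|+N}D.$$

Since $|W|\le2B^N$ and $D\le B^{4k^2N}$, we have $\log\log\nu_k=O(N\log B)=O(k^2\log k)$. Given a large $\nu$, take the largest $k$ with $\nu_k\le\nu$ and add isolated vertices of zero cost. This proves the lower bound. Proposition 5 gives the upper bound. $\square$

## 5 Conclusion

In this article we showed that, under polymatroid costs, the set partitioning relaxation of the PLOHP has worst-case integrality gap $(\log\log\nu)^{1/2+o(1)}$, and that this factor is achievable in polynomial time. By Propositions 6 and 9, interval graphs suffice for the $\mathcal{NP}$-hardness of the problem but are far from its worst instances for the relaxation.

The lower-bound instances are extremely large, so they do not conflict with the tight relaxations observed in [1]. They limit Formulation 1 and do not rule out better algorithms of other kinds. It remains open to determine the factor in $\log\log\log\nu$, and to decide whether coverage costs have a smaller gap.
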